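\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}
\usepackage[british]{babel}
\usepackage{geometry}

\DeclareRobustCommand{\bbinom}{\genfrac{[}{]}{0pt}{}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\Her}{\mathscr{H}_{q,t}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}

\title{A Short Proof of the MacWilliams Identity\\ for the Hermitian Rank Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weight distribution of a linear code determines that of its dual. For $\mathbb{F}_q$-linear codes of Hermitian matrices over $\mathbb{F}_{q^2}$ with the rank metric, Friedlander expressed this relationship as a functional transformation in a negative-$q$ algebra. The existing proofs rest on a recurrence for the eigenvalues of the association scheme and on the number of Hermitian matrices of each rank. This paper gives a short proof, for every prime power $q$ and every matrix size, which needs neither. The Hadamard transform of a negative-$q$ Gaussian coefficient of the nullity is a polynomial in $(-q)^{\mathrm{nullity}}$, and one Gauss sum reveals both its leading coefficient and all of its roots. The identity then follows from the $q$-binomial theorem.
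\end{abstract}

\section{Introduction}

Much of the ability of a code to correct errors is recorded in its weight distribution, which is often hard to compute directly. The MacWilliams Theorem \cite{MS} obtains it from the weight distribution of the dual code by a substitution in a homogeneous polynomial. Delsarte \cite{Del73} extended the underlying linear relations to translation association schemes, and in \cite{Del78} to matrices with the rank metric. Gadouleau and Yan \cite{GY} restored the form of a substitution for the rank metric by means of a $q$-product, and Friedlander, Bouganis and Gadouleau \cite{FBG} did so for skew-symmetric matrices.

For Hermitian matrices the relevant character sums, which are the eigenvalues of the association scheme, were found for odd $q$ by Carlitz and Hodges \cite{CH} and by Stanton \cite{Stanton}. Schmidt \cite[Appendix A]{Schmidt} derived them for all $q$. He obtains a recurrence in the size and the rank by block elimination, and takes as initial values the known numbers of Hermitian matrices of each rank. Bouganis and Psyroukis \cite{BP} have recently evaluated these sums by the same comparison of adjacent ranks.

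The MacWilliams Identity as a functional transformation for Hermitian matrices is due to Friedlander \cite[Theorem 4.6]{Fri23}. That proof expands the transformation into negative-$q$-Krawtchouk polynomials, checks term by term that they satisfy Schmidt's recurrence and initial values, and then applies Delsarte's theorem. The later treatment in \cite{Fri24} covers several schemes at once and has a shorter verification, but it also depends on a recurrence and on the same initial values.

In this paper the identity is proved in full without the recurrence, the enumeration by rank, the Krawtchouk polynomials or the theory of association schemes. The idea is to regard a function of the rank as a polynomial in $z=(-q)^{\mathrm{nullity}}$. The Hadamard transform exchanges the properties ``of degree at most $k$ in $z$'' and ``zero on all matrices of rank greater than $k$''. A Gaussian coefficient of the nullity is singled out, up to a scalar, by one property of each kind, so its transform must be a multiple of another such coefficient. Beyond elementary facts about finite fields, characters and Gaussian coefficients, the only result quoted is that Hermitian forms can be diagonalised.

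Several ingredients have earlier sources. The use of the Hadamard transform follows \cite{MS} and \cite{GY}. The Gauss sum is the one evaluated in \cite[Appendix A]{Schmidt}, and counting representations of Hermitian forms by character sums goes back to \cite{CH}. Ravagnani \cite{Rav} proves the identities for unrestricted matrices by establishing the binomial moments first, and we keep that order, although we do not use his count of subspaces. The exchange of two filtrations is an instance of the action of a duality on flags, studied for self-dual Leonard pairs by Nomura and Terwilliger \cite{NT}. The statement of our key step, Proposition \ref{prop:key}, is equivalent to \cite[(5)]{Schmidt}. What is offered as new is its direct proof and the resulting route to the functional transformation.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:product} recalls the negative-$q$-product and derives two expansions from the $q$-binomial theorem. Section \ref{sec:main} computes the transform of the Gaussian coefficients and proves the identity, and Section \ref{sec:moments} reads off the binomial moments.

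\section{Preliminaries}\label{sec:prelim}

Throughout, $q$ is a prime power, $t\geq1$ is an integer and $b=-q$. Empty products equal $1$.

\subsection{Hermitian Matrices and Codes}

For a matrix $\mat{M}$ over $\mathbb{F}_{q^2}$, let $\mat{M}^\dag$ be its transpose with every entry raised to the power $q$. The $t\times t$ \term{Hermitian} matrices, those with $\mat{H}^\dag=\mat{H}$, form an $\mathbb{F}_q$-vector space $\Her$ with $q^{t^2}$ elements. We write $R(\mat{H})$ for the rank and $n(\mat{H})=t-R(\mat{H})$ for the nullity. In every characteristic, a Hermitian matrix of rank $r$ can be written as
\begin{equation}\label{eq:diag}
\mat{H}=\mat{P}\mat{D}_r\mat{P}^\dag,\qquad
\mat{D}_r=\begin{pmatrix}\mat{I}_r&0\\0&0\end{pmatrix},
\end{equation}
with $\mat{P}$ invertible \cite[Chapter 6]{Wan}.

\begin{defn}
A \term{linear code} is an $\mathbb{F}_q$-subspace $\C\subseteq\Her$. Its \term{weight distribution} is $(c_0,\ldots,c_t)$, where $c_i$ counts its matrices of rank $i$. With $f_R(\mat{H})=Y^{R(\mat{H})}X^{n(\mat{H})}$, its \term{rank weight enumerator} is
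\[
W^R_{\C}(X,Y)=\sum_{\mat{H}\in\C}f_R(\mat{H})=\sum_{i=0}^t c_iY^iX^{t-i}.
\]
\end{defn}

\subsection{The Inner Product and the Hadamard Transform}

The form $\langle\mat{H},\mat{J}\rangle=\operatorname{Tr}(\mat{H}^\dag\mat{J})=\operatorname{Tr}(\mat{H}\mat{J})$ on $\Her$ is symmetric and $\mathbb{F}_q$-bilinear, with values in $\mathbb{F}_q$. It is non-degenerate, since $\langle\mat{H},\mat{v}\mat{v}^\dag\rangle=\mat{v}^\dag\mat{H}\mat{v}$, and by \eqref{eq:diag} this is non-zero for some column vector $\mat{v}$ when $\mat{H}\neq0$. The \term{dual} $\C^\perp$ is the orthogonal complement of $\C$ under this form.

\begin{defn}
Fix a non-trivial additive character $\chi$ of $\mathbb{F}_q$. The \term{Hadamard transform} of a function $\phi$ from $\Her$ to a complex vector space is
\[
\widehat{\phi}(\mat{H})=\sum_{\mat{J}\in\Her}\chi(\langle\mat{H},\mat{J}\rangle)\,\phi(\mat{J}).
\]
\end{defn}

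For a linear code $\C$, the sum $\sum_{\mat{H}\in\C}\chi(\langle\mat{H},\mat{J}\rangle)$ is $|\C|$ if $\mat{J}\in\C^\perp$ and $0$ otherwise. Applied to $\C$ and to $\Her$ respectively, this gives the usual summation and inversion formulae
\begin{align}
\sum_{\mat{J}\in\C^\perp}\phi(\mat{J})&=\frac{1}{|\C|}\sum_{\mat{H}\in\C}\widehat{\phi}(\mat{H}),\label{eq:poisson}\\
\widehat{\widehat{\phi}}(\mat{H})&=q^{t^2}\phi(-\mat{H}).\label{eq:inversion}
\end{align}

\subsection{Negative-$q$ Gaussian Coefficients}

\begin{defn}
For integers $n,k\geq0$ the \term{negative-$q$ Gaussian coefficient} is
\begin{equation}\label{eq:gauss}
\bbinom{n}{k}=\frac{p_k(b^n)}{p_k(b^k)},\qquad\text{where}\quad p_k(Z)=\prod_{\ell=0}^{k-1}\left(Z-b^\ell\right).
\end{equation}
\end{defn}

The powers of $b$ are distinct, so the denominator is non-zero. The coefficient is $0$ for $n<k$ and $1$ for $n=k$. With $\bbinom{n}{-1}=0$, we have the familiar rules
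\begin{equation}\label{eq:pascal}
\bbinom{n+1}{k}=b^k\bbinom{n}{k}+\bbinom{n}{k-1},\qquad\qquad
\bbinom{n}{k}=\bbinom{n}{n-k}\quad(0\leq k\leq n).
\end{equation}

\section{The Negative-$q$-Product and Negative-$q$-Transform}\label{sec:product}

\subsection{The Product, Power and Transform}

The next two definitions are those of \cite[Section 3]{Fri23}, which adapts \cite{GY}.

\begin{defn}
Let $a=\sum_{i=0}^r a_i(\lambda)Y^iX^{r-i}$ and $g=\sum_{j=0}^s g_j(\lambda)Y^jX^{s-j}$ be homogeneous polynomials whose coefficients are functions of an integer variable $\lambda$. Their \term{negative-$q$-product} is
\begin{equation}\label{eq:product}
a\ast g=\sum_{i=0}^r\sum_{j=0}^s b^{is}a_i(\lambda)\,g_j(\lambda-i)\,Y^{i+j}X^{r+s-i-j}.
\end{equation}
The \term{negative-$q$-powers} of $a$ are $a^{[0]}=1$ and $a^{[k]}=a\ast a^{[k-1]}$ for $k\geq1$.
\end{defn}

The product is additive in each factor and has identity $1$. It is also associative. Indeed, for three monomials $\alpha(\lambda)Y^iX^{r-i}$, $\beta(\lambda)Y^jX^{s-j}$ and $\gamma(\lambda)Y^kX^{u-k}$, both bracketings give the coefficient $b^{is+iu+ju}\alpha(\lambda)\beta(\lambda-i)\gamma(\lambda-i-j)$.

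\begin{defn}\label{def:transform}
Let $\mu=X+(-b^\lambda-1)Y$ and $\nu=X-Y$. The \term{negative-$q$-transform} of $W^R_\C$, evaluated at $\mu$ and $\nu$, is
\[
\overline{W}^R_\C\left(X+(-b^t-1)Y,\,X-Y\right)=\sum_{i=0}^t c_i\left(\nu^{[i]}\ast\mu^{[t-i]}\right)\Big|_{\lambda=t},
\]
where $\lambda$ is set to $t$ after the products have been formed.
\end{defn}

\subsection{Two Expansions}

Multiplying by $\mu$ or $\nu$ on the right is particularly simple. Let $T$ be the operator
\[
(Ta)(X,Y;\lambda)=(X-Y)\,a(X,bY;\lambda).
\]
Taking $s=1$ in \eqref{eq:product} gives $a\ast\nu=Ta$ and $a\ast(b^\lambda Y)=b^\lambda Ya$, the last product being the ordinary one. Since $\mu=\nu-b^\lambda Y$, associativity yields
\begin{equation}\label{eq:operator}
\nu^{[i]}=T^i1,\qquad\qquad \nu^{[i]}\ast\mu^{[n]}=\left(T-b^\lambda Y\right)^n\nu^{[i]}.
\end{equation}
In particular $\nu^{[i]}=\prod_{\ell=0}^{i-1}(X-b^\ell Y)$ does not involve $\lambda$.

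\begin{lem}\label{lem:expansions}
For $0\leq n\leq t$,
\begin{align}
Y^{t-n}X^n&=\sum_{k=0}^t\bbinom{n}{t-k}\,Y^k\,\nu^{[t-k]},\label{eq:exp1}\\
\nu^{[t-n]}\ast\mu^{[n]}&=\sum_{k=0}^t\left(-b^\lambda\right)^k\bbinom{n}{k}\,Y^k\,\nu^{[t-k]}.\label{eq:exp2}
\end{align}
\end{lem}

\begin{proof}
We have $T\left(Y^k\nu^{[j]}\right)=b^kY^k\nu^{[j+1]}$. So for any $\theta$ free of $X$ and $Y$, induction on $n$ with the first rule in \eqref{eq:pascal} gives
\[
(T+\theta Y)^n\,\nu^{[i]}=\sum_{k=0}^n\bbinom{n}{k}\theta^kY^k\,\nu^{[i+n-k]}.
\]
(This is the $q$-binomial theorem for operators with $TY=bYT$, as in \cite{Schutz}.) Taking $\theta=-b^\lambda$ and $i=t-n$ gives \eqref{eq:exp2}, by \eqref{eq:operator}.

Now take $\theta=1$ and $i=0$. Since $(T+Y)X^m=X^{m+1}$, the left side is $X^n$. By the second rule in \eqref{eq:pascal} we get $X^n=\sum_{j=0}^n\bbinom{n}{j}Y^{n-j}\nu^{[j]}$. Multiplying by $Y^{t-n}$ and putting $j=t-k$ gives \eqref{eq:exp1}.
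\end{proof}

\section{The MacWilliams Identity for the Hermitian Rank Metric}\label{sec:main}

The expansions \eqref{eq:exp1} and \eqref{eq:exp2} differ only in their scalar coefficients. We show that the Hadamard transform takes the coefficients of the first to those of the second at $\lambda=t$. For $0\leq k\leq t$, define functions on $\Her$ by
\[
z(\mat{H})=b^{n(\mat{H})},\qquad\qquad B_k(\mat{H})=\bbinom{n(\mat{H})}{k}=\frac{p_k(z(\mat{H}))}{p_k(b^k)}.
\]

\subsection{A Gauss Sum}

\begin{defn}
For $0\leq m\leq t$, let $N_m(\mat{H})$ be the number of $t\times m$ matrices $\mat{M}$ over $\mathbb{F}_{q^2}$ with $\mat{M}\mat{M}^\dag=\mat{H}$. Let $u_m\geq1$ be the number of $m\times m$ matrices $\mat{U}$ with $\mat{U}\mat{U}^\dag=\mat{I}_m$. In particular, $N_0$ is the indicator function of the zero matrix and $u_0=1$.
\end{defn}

No formula for these numbers will be assumed.

\begin{lem}\label{lem:N}
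Let $0\leq m\leq t$.
\begin{enumerate}
\item $N_m(\mat{H})$ depends only on $R(\mat{H})$. It equals $0$ if $R(\mat{H})>m$ and $u_m$ if $R(\mat{H})=m$.
\item $\widehat{N}_m=b^{tm}z^m$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By \eqref{eq:diag} and the substitution $\mat{M}\mapsto\mat{P}\mat{M}$, we may assume that $\mat{H}=\mat{D}_r$. There is no solution when $r>m$, because $\mat{M}\mat{M}^\dag$ has rank at most $m$. When $r=m$, split $\mat{M}$ into its top $m\times m$ block $\mat{U}$ and its remaining rows $\mat{V}$. The equation requires $\mat{U}\mat{U}^\dag=\mat{I}_m$ and $\mat{V}\mat{U}^\dag=0$, so $\mat{V}=0$. Conversely, each such $\mat{U}$ gives a solution with $\mat{V}=0$.

(2) The norm $x\mapsto x^{q+1}$ takes each non-zero value of $\mathbb{F}_q$ exactly $q+1$ times, so
\[
\sum_{x\in\mathbb{F}_{q^2}}\chi\left(x^{q+1}\right)=1-(q+1)=b.
\]
Let $\mat{H}$ have rank $r$. By \eqref{eq:diag}, a change of variable turns $\mat{v}^\dag\mat{H}\mat{v}$ into $x_1^{q+1}+\cdots+x_r^{q+1}$. Hence $\sum_{\mat{v}}\chi(\mat{v}^\dag\mat{H}\mat{v})=b^rq^{2(t-r)}=b^tz(\mat{H})$, where $\mat{v}$ runs over $\mathbb{F}_{q^2}^t$. Summing over the $m$ columns of $\mat{M}$ separately,
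\[
\widehat{N}_m(\mat{H})=\sum_{\mat{M}}\chi\left(\operatorname{Tr}(\mat{M}^\dag\mat{H}\mat{M})\right)=\left(b^tz(\mat{H})\right)^m.\qedhere
\]
\end{proof}

\subsection{The Transform of the Gaussian Coefficients}

\begin{prop}\label{prop:key}
For $0\leq k\leq t$ we have $\widehat{B}_{t-k}=\left(-b^t\right)^kB_k$.
\end{prop}

\begin{proof}
\emph{The leading coefficient.} The function $B_{t-k}$ depends only on the rank. It equals $0$ on ranks greater than $k$ and $1$ on rank $k$. By Lemma \ref{lem:N}(1), the values of $N_0,\ldots,N_k$ on the ranks $0,\ldots,k$ form a triangular matrix with non-zero diagonal, and these functions vanish on higher ranks. So $B_{t-k}$ is a linear combination of $N_0,\ldots,N_k$ in which $N_k$ has coefficient $1/u_k$. By Lemma \ref{lem:N}(2),
\[
\widehat{B}_{t-k}=F(z)
\]
for a polynomial $F$ of degree $k$ with leading coefficient $b^{tk}/u_k$.

\emph{The roots.} The function $B_{t-k}$ is also a polynomial of degree $t-k$ in $z$, so by Lemma \ref{lem:N}(2) it is a linear combination of $\widehat{N}_0,\ldots,\widehat{N}_{t-k}$. As $N_m(-\mat{H})=N_m(\mat{H})$, Equation \eqref{eq:inversion} shows that $\widehat{B}_{t-k}$ is a linear combination of $N_0,\ldots,N_{t-k}$. It therefore vanishes on every matrix of rank greater than $t-k$, that is, of nullity $0,1,\ldots,k-1$. Thus $1,b,\ldots,b^{k-1}$ are the $k$ roots of $F$, and $F=(b^{tk}/u_k)\,p_k$. In other words,
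\begin{equation}\label{eq:kappa}
\widehat{B}_{t-k}=\kappa_k\,b^{tk}B_k,\qquad\text{where}\quad\kappa_k=\frac{p_k(b^k)}{u_k}.
\end{equation}

\emph{The constant.} Clearly $\kappa_0=1$. For $k\geq1$ the number $\kappa_k$ does not depend on $t$, so we may find it from \eqref{eq:kappa} with $t=k$, evaluated at the zero matrix. There $B_0$ is the constant function $1$, so $\widehat{B}_0(0)=q^{k^2}$, while $B_k(0)=1$. Hence $\kappa_k=q^{k^2}/b^{k^2}=(-1)^k$.
\end{proof}

\subsection{The MacWilliams Identity}

\begin{thm}[The MacWilliams Identity for the Hermitian Rank Metric]\label{thm:main}
Let $q$ be a prime power, $b=-q$ and $t\geq1$. For every $\mathbb{F}_q$-linear code $\C\subseteq\Her$,
\[
W^R_{\C^\perp}(X,Y)=\frac{1}{|\C|}\,\overline{W}^R_\C\left(X+(-b^t-1)Y,\,X-Y\right).
\]
\end{thm}

\begin{proof}
Equation \eqref{eq:exp1} says that $f_R=\sum_{k=0}^tB_{t-k}\,Y^k\nu^{[t-k]}$. So if $\mat{H}$ has rank $i$, Proposition \ref{prop:key} and Equation \eqref{eq:exp2} give
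\[
\widehat{f}_R(\mat{H})=\sum_{k=0}^t\left(-b^t\right)^k\bbinom{t-i}{k}Y^k\nu^{[t-k]}=\left(\nu^{[i]}\ast\mu^{[t-i]}\right)\Big|_{\lambda=t}.
\]
Now apply \eqref{eq:poisson} with $\phi=f_R$ and compare with Definition \ref{def:transform}.
\end{proof}

\begin{note}
Taking $\C=\{0\}$ shows that the rank weight enumerator of $\Her$ is $\mu^{[t]}$ at $\lambda=t$. The enumeration of Hermitian matrices by rank, which the earlier proofs take as an input, is therefore a consequence of this one.
\end{note}

\begin{exmp}
Let $q=t=2$ and $\C=\{0,\mat{I}_2\}$. Then $\nu^{[2]}=X^2+XY-2Y^2$, and \eqref{eq:exp2} gives $\mu^{[2]}=X^2+5XY+10Y^2$ at $\lambda=2$. By Theorem \ref{thm:main}, $W^R_{\C^\perp}=X^2+3XY+4Y^2$. As a check, $\C^\perp$ consists of the eight matrices $\left(\begin{smallmatrix}a&x\\x^2&a\end{smallmatrix}\right)$ with $a\in\mathbb{F}_2$ and $x\in\mathbb{F}_4$. The three with $a=1$ and $x\neq0$ have rank $1$, and the other four non-zero matrices have rank $2$.
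\end{exmp}

\section{Moments of the Hermitian Rank Distribution}\label{sec:moments}

The binomial moments appear in the proof of \cite[Theorem 1]{Schmidt}, and are recovered in \cite[Proposition 6.1]{Fri23} with a negative-$q$-derivative and its Leibniz rule. Here they need no further work.

\begin{cor}
Let $\C\subseteq\Her$ be a linear code, and let $(c_0,\ldots,c_t)$ and $(c'_0,\ldots,c'_t)$ be the weight distributions of $\C$ and $\C^\perp$. For $0\leq k\leq t$,
\[
\sum_{i=0}^{k}\bbinom{t-i}{t-k}c'_i=\frac{\left(-b^t\right)^k}{|\C|}\sum_{i=0}^{t-k}\bbinom{t-i}{k}c_i.
\]
\end{cor}

\begin{proof}
Apply \eqref{eq:poisson} with $\phi=B_{t-k}$ and use Proposition \ref{prop:key}.
\end{proof}

\end{document}
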